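\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prbl}[thm]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}

\title{The Bernstein-Hoeffding method from a single chord inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Pelekis, Ramon and Wang bounds the tail of a sum of independent
$[0,1]$-valued random variables by convex moments of a binomial random variable.
It is usually proved in two stages. A chord inequality turns the summands into
Bernoulli random variables, and a separate argument makes their means equal.
We show that, after one conditioning, the chord performs the second stage too.
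The resulting proof is self-contained and involves no derivatives, second
differences, majorization or extremal arguments. The ``missing factor'' bound and
the binomial tail bound of the same authors follow in a few lines each.
\end{abstract}

\section{Introduction}

\subsection{Motivation and related work}\label{related}

Throughout, $X_1,\ldots,X_n$ are independent random variables with values in
$[0,1]$, and we write
\[ S=\sum_{i=1}^n X_i,\qquad p=\frac1n\sum_{i=1}^n \E[X_i],\qquad B\sim\Bin(n,p). \]
This note concerns the following classical question.

\begin{prbl}
Given only $n$, $p$ and a real number $t\in(np,n)$, bound $\PP[S\geq t]$ from above.
\end{prbl}

The Bernstein-Hoeffding method answers it by applying Markov's inequality to
$e^{hS}$. The outcome is Theorem 1 of \cite{H63}.

\begin{thm}[Hoeffding, 1963]\label{hoeff}
Suppose that $0<np<t<n$ and define $h>0$ by $e^h=\frac{t(1-p)}{p(n-t)}$. Then
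\[ \PP[S\geq t]\leq H(n,p,t):=e^{-ht}(1-p+pe^h)^n=\E\big[e^{h(B-t)}\big]. \]
\end{thm}

Talagrand \cite{Tal} showed that a factor is missing from this estimate.
Bentkus \cite{Ben} sharpened it by using the functions $\max\{0,x-a\}$ in place of
exponentials. Pelekis, Ramon and Wang \cite{PRW} allowed general convex functions,
showed that Bentkus' functions are the best among them, and extracted an explicit
missing factor. Both \cite{Ben} and \cite{PRW} first pass to Bernoulli summands and
then quote the following result (see \cite{H56}, Theorem 3, and \cite{Gle},
Corollary 2.1).

\begin{thm}[Hoeffding, 1956]\label{hoeff56}
If each $X_i$ is a Bernoulli random variable, then $\E[f(S)]\leq\E[f(B)]$ for every
convex function $f$.
\end{thm}

This theorem holds the difficulty, and we know of two short ways to deal with it.

The first changes two means at a time. One expands $\E[f(S)]$ as
$a+b(p_1+p_2)+cp_1p_2$, where $p_i=\E[X_i]$, identifies $c$ as an expected second
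difference of $f$, and moves $p_1$ and $p_2$ towards each other. The proof ends by
iteration, by an extremal argument or by Schur concavity (see \cite{H56},
\cite{KN}, \cite{Gle}).

The second absorbs the summands into a binomial random variable one at a time. It
appears in recent work of Storopoli \cite{Sto}, who allows dependent summands. Each
summand is replaced by a Bernoulli random variable, and the absorption is justified
by differentiating a binomial expectation.

So in both approaches the reduction to Bernoulli summands is followed by a second
argument, which studies the expectation of $f$ as a polynomial in the success
probabilities.

\subsection{Main results}

We give a proof of the main theorem of \cite{PRW} (Theorem 1.6 there) in which this
polynomial never appears. Let $\mathcal{F}_{ic}(t)$ denote the class of convex
functions $f:[0,\infty)\to[0,\infty)$ that are non-decreasing on $[t,\infty)$.
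Functions with $f(t)=0$ give no bound and are left out.

\begin{thm}[Pelekis, Ramon, Wang, 2015]\label{main}
For every real number $t$ with $np<t<n$,
\[ \PP[S\geq t]\leq\inf_{f\in\mathcal{F}_{ic}(t)}\frac{\E[f(B)]}{f(t)} . \]
\end{thm}

The idea is the following. Toss $n$ coins of equal bias, and then lower the expected
number of heads by a given amount, either by erasing heads at random from the last
coin only, or by erasing them at random from all coins evenly. Given the original
number of heads, the two procedures erase equally many on average, but the first
erases at most one. A chord of $f$ therefore compares the two outcomes.

The proof is in Section \ref{proof}. The simplification lies in the ingredients more
than in the number of lines, since the two arguments above can also be written
briefly. Both already draw a chord of $f$ in order to reach Bernoulli summands. Here
one lemma about that chord is the only estimate besides Markov's inequality, and
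Theorem \ref{hoeff56} comes out as a special case.

The separate ingredients are not new. Lemma \ref{chord} is a standard instance of the
crossing criterion of Karlin and Novikoff \cite{KN} and Ohlin \cite{Ohl}. The
induction passes through sums of a binomial and a Bernoulli random variable, as in
\cite{Sto}. Identity \eqref{linear} is a familiar property of uniform samples. Random
deletion has been used in other ways to obtain convex comparisons, for instance by
Daly \cite{Dal}. What we have not found elsewhere is the conditioning that reduces
the inductive step to Lemma \ref{chord}.

In Sections \ref{improve} and \ref{submult} we deduce the other three main bounds of
\cite{PRW} that assume knowledge of the mean alone. They are, in order, Theorems 1.7,
1.8 and 1.5 of that paper. Its results under additional information on the summands
are not considered here.

\begin{cor}\label{missing}
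Suppose that $0<p<1$ and that $t$ is an integer with $\frac{enp}{ep-p+1}\leq t<n$.
Let $h$ be as in Theorem \ref{hoeff} and put
$T(n,p,t;h)=\sum_{i=0}^{t-1}e^{h(i-t)}\PP[B=i]$. Then
\[ \PP[S\geq t]\leq\frac{1+h}{e^h}\big(H(n,p,t)-T(n,p,t;h)\big)
   +\Big(1-\frac{1+h}{e^h}\Big)\PP[B=t]. \]
\end{cor}

\begin{cor}\label{tails}
For every integer $t$ with $np<t<n$,
\[ \PP[S\geq t]\leq\frac{t-tp}{t-np}\,\PP[B\geq t]. \]
\end{cor}

\begin{cor}\label{sic}
Let $np<t<n$. If $f\in\mathcal{F}_{ic}(t)$ satisfies $f(x+y)\leq f(x)f(y)$ for all
$x,y\geq0$, then
\[ \PP[S\geq t]\leq\frac{\big((1-p)f(0)+pf(1)\big)^n}{f(t)} . \]
\end{cor}

\section{Convex order}

\subsection{Proof of Theorem \ref{main}}\label{proof}

We start with the chord inequality.

\begin{lemma}\label{chord}
Let $f:[0,\infty)\to\mathbb{R}$ be convex and let $k\geq0$ be an integer. If $V$ takes
values in $[k,k+1]$, $W$ takes values in $\{0,1,\ldots,n\}$ and $\E[V]=\E[W]$, then
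$\E[f(V)]\leq\E[f(W)]$.
\end{lemma}
\begin{proof}
Let $\ell$ be the affine function that agrees with $f$ at $k$ and $k+1$. By convexity,
$f\leq\ell$ on $[k,k+1]$, while $f\geq\ell$ outside $(k,k+1)$ and hence at every
non-negative integer. Thus $\E[f(V)]\leq\E[\ell(V)]=\E[\ell(W)]\leq\E[f(W)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $f\in\mathcal{F}_{ic}(t)$, Markov's inequality gives
$f(t)\,\PP[S\geq t]\leq\E[f(S)]$. So it suffices to show, by induction on $n$, that
\begin{equation}\label{cx}
\E[f(S)]\leq\E[f(B)]\quad\text{for every convex } f:[0,\infty)\to\mathbb{R}.
\end{equation}
The case $n=1$ is Lemma \ref{chord} with $k=0$, and the case $p=0$ is trivial. Let
$n\geq2$ and $p>0$. Label the summands so that $X_n$ has the smallest mean, say $r$,
and let $q$ be the average of the other means. Then $r\leq p\leq q$ and
$(n-1)q+r=np$.

Let $U_1,\ldots,U_n$ be uniform on $[0,1]$, independent of each other and of the
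$X_i$. We may take $B=\sum_{i\leq n}\one\{U_i\leq p\}$, and we put
\[ Y=\sum_{i<n}\one\{U_i\leq q\},\qquad
   A=Y+\one\{U_n\leq r\},\qquad
   K=Y+\one\{U_n\leq q\}. \]
Translates of $f$ are convex. Hence the induction hypothesis, applied given $X_n$,
and then the case $n=1$, applied given $Y$, yield
\[ \E[f(S)]\leq\E[f(Y+X_n)]\leq\E[f(A)]. \]

Now condition on $K$, the number of the $U_i$ that lie in $[0,q]$. By symmetry each
$U_i$ lies in $[0,q]$ with conditional probability $K/n$, and it is then uniform on
that interval. Therefore
\begin{equation}\label{linear}
\PP[U_i\leq x\mid K]=\frac Kn\cdot\frac xq\qquad\text{for } 0\leq x\leq q .
\end{equation}
This is linear in $x$. The thresholds $q,\ldots,q,r$ of $A$ and the thresholds
$p,\ldots,p$ of $B$ have the same sum, so $\E[A\mid K]=\E[B\mid K]$. Moreover
$K-1\leq A\leq K$. Lemma \ref{chord}, applied given $K$ with $k=\max\{0,K-1\}$, shows
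that $\E[f(A)\mid K]\leq\E[f(B)\mid K]$. Taking expectations proves \eqref{cx}.
\end{proof}

\subsection{The missing factor and binomial tails}\label{improve}

Let $t\in(np,n)$ be an integer and write $b_i=\PP[B=i]$, so that $b_i=0$ for $i>n$.
Theorem \ref{main} with $f(x)=\max\{0,x-t+1\}$ gives
\begin{equation}\label{hinge}
\PP[S\geq t]\leq\sum_{k\geq0}(k+1)\,b_{t+k}=\sum_{k\geq0}\PP[B\geq t+k].
\end{equation}
The next two proofs estimate these sums term by term.

\begin{proof}[Proof of Corollary \ref{missing}]
The lower bound on $t$ can be rewritten as $t(1-p)\geq ep(n-t)$, that is, $h\geq1$.
In particular $t>np$. Since $H(n,p,t)-T(n,p,t;h)=\sum_{k\geq0}e^{hk}b_{t+k}$, the
asserted bound equals
\[ b_t+\sum_{k\geq1}(1+h)\,e^{h(k-1)}\,b_{t+k}. \]
For $k\geq1$ we have $(1+h)e^{h(k-1)}\geq2^k\geq k+1$, so the claim follows from
\eqref{hinge}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tails}]
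Put $\rho=\frac{p(n-t)}{t(1-p)}<1$. For $t\leq i\leq n$ we have
$b_{i+1}=\frac{p(n-i)}{(i+1)(1-p)}\,b_i\leq\rho\,b_i$. Hence
$\PP[B\geq t+k]\leq\rho^k\,\PP[B\geq t]$, and \eqref{hinge} gives
\[ \PP[S\geq t]\leq\frac{\PP[B\geq t]}{1-\rho}=\frac{t-tp}{t-np}\,\PP[B\geq t].
   \qedhere \]
\end{proof}

\section{Sub-multiplicative functions}\label{submult}

It remains to recover the bounds of product form.

\begin{proof}[Proof of Corollary \ref{sic}]
An integer $j\in\{0,\ldots,n\}$ is a sum of $j$ ones and $n-j$ zeros, so
$f(j)\leq f(1)^jf(0)^{n-j}$. The binomial theorem now gives
$\E[f(B)]\leq\big((1-p)f(0)+pf(1)\big)^n$, and Theorem \ref{main} applies.
\end{proof}

The choice $f(x)=e^{hx}$ returns Theorem \ref{hoeff}.

\begin{thebibliography}{99}

\bibitem{Ben} V. Bentkus, On Hoeffding's inequalities,
\emph{Ann. Probab.} 32 (2004), 1650--1673.

\bibitem{Dal} F. Daly, The binomial distribution maximises entropy among sums of
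negatively related indicators with fixed mean and support, arXiv:2610.26543 (2026).

\bibitem{Gle} L. J. Gleser, On the distribution of the number of successes in
independent trials, \emph{Ann. Probab.} 3 (1975), 182--188.

\bibitem{H56} W. Hoeffding, On the distribution of the number of successes in
independent trials, \emph{Ann. Math. Statist.} 27 (1956), 713--721.

\bibitem{H63} W. Hoeffding, Probability inequalities for sums of bounded random
variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{KN} S. Karlin and A. Novikoff, Generalized convex inequalities,
\emph{Pacific J. Math.} 13 (1963), 1251--1279.

\bibitem{Ohl} J. Ohlin, On a class of measures of dispersion with application to
optimal reinsurance, \emph{ASTIN Bull.} 5 (1969), 249--266.

\bibitem{PRW} C. Pelekis, J. Ramon and Y. Wang, On the Bernstein-Hoeffding method,
arXiv:1503.02284 (2015).

\bibitem{Sto} J. Storopoli, Sharp tail bounds for adapted sums in terms of their
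compensators, arXiv:2612.33035 (2026).

\bibitem{Tal} M. Talagrand, The missing factor in Hoeffding's inequalities,
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31 (1995), 689--702.

\end{thebibliography}

\end{document}
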